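\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Real-Time Aggregate Power Flexibility under Hard Linear Constraints: Tight Bounds for Announced Widths and Online Offers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A charging station that offers a power interval in every time slot must follow any dispatch in it without violating a deadline, a network limit, or a carbon quota. Common methods either relax these constraints to time averages or keep them with no bound on the flexibility lost. This paper proves such bounds against the best causal policy. First, in every known compact convex system with $T$ slots, all interval widths can be announced in advance, with only the interval positions adapted in real time, at the loss of a factor $O(\log T)$. This order is optimal. For linear constraints, a randomized polynomial-time algorithm attains it with high probability. Second, an online algorithm is developed for unknown prices and device arrivals. It needs an estimate of the optimal value within a factor $\theta$, and a nominal schedule whose margin in each of the $m$ linear constraints is at least $1/\kappa$ of the total deviation the devices can cause. Its competitive ratio is $O(\kappa\sqrt{\log m\,\log(m\kappa\theta)})$, which is optimal over such systems when $\kappa,\log_2\theta\le m^{1/4}$. Analytical case studies show that fixed boxes can lose an unbounded factor and robust affine policies a polynomial one.
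\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{harging} stations (CSs) can hide the complexity of many electric vehicles (EVs) behind a simple interface. Yan \emph{et al.} \cite{yan} proposed a two-stage scheme of this kind. In each slot, the first stage offers an interval of aggregate power, valued at its width times a combined electricity and carbon price. The second stage dispatches a point of the interval. The basic question is how much of this value can be secured when every constraint must hold under every dispatch.

Aggregate flexibility has mostly been characterized offline; see \cite{review} for a survey. Boxes \cite{chen} and ellipsoids \cite{cui} were used as inner approximations, and an exact description for lossless devices was given in \cite{mukhi}. However, a trajectory in the aggregate set may be disaggregable only in hindsight. Causality can be enforced by robust affine policies \cite{bit,zhang} or polynomial ones \cite{bip}, but these works give no general bound on the flexibility lost at polynomial cost.

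Another line of work updates the offer in real time. Reference \cite{li} designed an entropy-based feedback signal. References \cite{yan} and \cite{yan2} applied Lyapunov optimization to EV intervals. The optimality bound of \cite{yan} is derived after deadlines are relaxed to time averages, and its simulations show missed charging requirements when the weight on flexibility is large. Reference \cite{liu} obtained recursively feasible intervals for buildings from reachable sets. Its guarantees concern feasibility rather than optimality.

Several ideas from other fields are used below. We place intervals by adapting the method of conditional expectations \cite{rag} and Spencer's balancing rule \cite{spencer}. The factor two between worst-case and random dispatch parallels the relation between minimum and average tree depth in online learning \cite{filmus,attias}. Our comparison of general and linear policies is a polyhedral relative of Pisier's bound on the Rademacher projection \cite{pisier}. We also use forward and reverse hypercontractivity \cite{od,mossel} and the exponential costs of online packing \cite{bn}.

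This paper determines the order of the unavoidable loss in two settings, with coupling allowed across devices and time. The contributions are as follows.

1) \emph{Announced Widths.} For any known compact convex system and any safe causal policy, an $\Omega(1/\log T)$ fraction of the policy's mean widths can be promised in advance and delivered in every slot under every dispatch. The factor is optimal and does not depend on the number of devices or constraints. For linear systems, it is attained with high probability in polynomial time (Proposition~\ref{p2}). A deterministic cone program attains the factor $8\ln(m+1)$ for $m$ constraints (Proposition~\ref{p3}).

2) \emph{Online Algorithm.} For linear systems, we give a Lyapunov algorithm that uses no price or arrival forecasts and keeps all constraints exactly. Given a nominal schedule with relative margin $1/\kappa$ and an estimate of the optimum within a factor $\theta$, its competitive ratio is $O(\kappa\sqrt{\log m\,\log(m\kappa\theta)})$. For $\kappa,\log_2\theta\le m^{1/4}$, we prove a lower bound that matches in all three parameters (Propositions~\ref{p4} and~\ref{p5}).

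\section{Two-Stage Framework: Offline Model}
\subsection{System Model}
Let $x=(x_1,\dots,x_T)$, where block $x_t$ collects all decisions executed in slot $t$. The feasible set $\X$ is nonempty, compact, and convex. The aggregate power $p_t(x)$ is a linear function of $x_t$ alone. The system is \emph{linear} if
\begin{equation}
\X=\{x:\ a_i^\top x\le b_i,\ i=1,\dots,m\},\qquad m\ge2,
\end{equation}
where an equality counts as two rows. For given data, this covers the station of \cite{yan}, including its deadlines, renewable generation, carbon quota, and infrequent carbon trading. It also covers linear models of storage, buildings, and power flow.

\subsection{Real-Time Flexibility Maximization}
In Stage 1 of slot $t$, the CS operator (CSO) offers an interval $[\check p_t,\hat p_t]$ of width $w_t$ and earns $\pi_tw_t$, where $\pi_t\ge0$. In Stage 2, an arbitrary point of the interval is dispatched, and the CSO executes a block $x_t$ with that aggregate power. A policy may use all past dispatches. It is \emph{safe} if $x\in\X$ for every dispatch sequence. With the system and all prices known, the best guaranteed value is
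\begin{equation}
\textbf{P1:}\quad \F^*=\sup_{\text{safe policies}}\ \inf_{\text{dispatches}}\ \sum_{t=1}^T\pi_tw_t .
\end{equation}
A vector $w\ge0$ is \emph{deliverable} if some safe policy offers width $w_t$ in each slot $t$ under every dispatch sequence. Such widths can be announced before operation starts.

Unlike the offline model of \cite{yan}, \textbf{P1} requires causal disaggregation. To see why, take two EVs with unit rates. The first needs exactly one unit during slots 1 and 2. The second accepts up to one unit in slot 1. Every trajectory in $\{1\}\times[0,1]$ can be disaggregated in hindsight. Once slot 1 is executed, however, the power in slot 2 is fixed, so no positive width can be offered there.

\section{Characterization of Real-Time Aggregate Power Flexibility}
In this section, the system is known in advance.

\subsection{Problem Modification}
We first replace worst-case dispatch by random dispatch. Let $\eta_1,\dots,\eta_T$ be independent uniform signs. Dispatch $\hat p_t$ if $\eta_t=1$ and $\check p_t$ otherwise. A safe policy then produces a trajectory $X(\eta)\in\X$ and has \emph{mean widths} $\bar w_t=\E w_t$. Let $\bar\F$ be the supremum of $\sum_t\pi_t\bar w_t$ over safe policies.

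A \emph{rule} is a vector-valued multilinear polynomial $P(\xi)$ on $[-1,1]^T$ whose block $t$ involves only $\xi_1,\dots,\xi_t$. Its width
\begin{equation}
W_t^P=2\,\partial p_t(P)/\partial\xi_t
\end{equation}
depends only on $\xi_{<t}$. The multilinear extension of $X$ is a rule. It maps the cube into $\X$ by convexity, and
\begin{equation}\label{mean}
W_t^X\ge0,\qquad \E W_t^X=2\E[\eta_tp_t(X)]=\bar w_t .
\end{equation}

Given a rule $P$ and a function $G$ on the cube, define $G_t(\xi_{\le t})=\E G(\xi_{\le t},\eta_{>t})$. The \emph{half-range policy} acts as follows in slot $t$.
\begin{enumerate}
\item Choose $\varsigma_t\in\{-1,1\}$ to minimize $G_t(\xi_{<t},\varsigma_t)$.
\item Offer the values of $p_t(P)$ for $\xi_t$ between $0$ and $\varsigma_t$. This interval has width $|W_t^P|/2$. Any subinterval may be offered instead.
\item Recover $\xi_t$ from the dispatch, taking $\xi_t=0$ if $W_t^P=0$, and execute block $t$ of $P$.
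\end{enumerate}
Its properties are proved in Appendix~\ref{aA}.

\begin{proposition}\label{p1}
If $G$ is convex in each coordinate and step 1 has additive error at most $\varepsilon$, then $G(\xi)\le\E G(\eta)+T\varepsilon$ under every dispatch sequence. Consequently,
\begin{equation}
\bar\F/2\le\F^*\le\bar\F .
\end{equation}
\end{proposition}

\subsection{Widths Announced in Advance}
The widths of a good policy may depend strongly on past dispatches, and its description may have exponential size. The first main result, proved in Appendix~\ref{aB}, removes both difficulties.

\begin{proposition}\label{p2}
There is an absolute constant $C$ with the following properties.

(a) For every nonempty compact convex $\X$ and every safe policy, $\bar w/(C\ln(8T))$ is deliverable.

(b) For a linear system with rational data and $0<\delta<1$, a randomized algorithm constructs a linear programming description of a set $\mathcal W$. With probability at least $1-\delta$, the set contains $\bar w/(C\ln(8T))$ for every safe policy, and each $w\in\mathcal W$ is delivered by an explicit safe policy. The construction time and the number of arithmetic operations per slot are polynomial in the input size and $\ln(1/\delta)$.

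(c) For every $T=2^h-1$, there is a linear system with $O(T)$ rows and unit prices for which $\F^*\ge h$, while every deliverable $w$ has $\sum_tw_t\le1$.
\end{proposition}

In particular, maximizing $\sum_t\pi_tw_t$ over $\mathcal W$ solves \textbf{P1} within a factor $O(\log T)$. The probability in (b) refers only to a sample drawn before operation. A good sample works for all dispatch sequences.

The idea is to shrink the dispatch signal by a factor of order $\log T$. This averages the policy over many histories, so its widths rarely fall far below their means and its high-degree terms become negligible. Proposition~\ref{p1} then steers the system away from the rare bad histories.

\subsection{Virtual Queue Design and Conic Model}\label{sq}
The linear program in Proposition~\ref{p2} is large, so we also give a compact deterministic method. Take a schedule $z$ and margins $s_i\ge0$ with
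\begin{equation}\label{nom}
a_i^\top z+s_i\le b_i,\quad\forall i.
\end{equation}
A \emph{direction} $d_t$ is a change of the whole schedule that vanishes on the blocks before $t$ and satisfies $a_i^\top d_t=0$ whenever $s_i=0$. Put $u_i(d)=a_i^\top d/s_i$, with $u_i=0$ if $s_i=0$. The executed schedule will be $x=z+\sum_ty_td_t$ for scalars $y_t$. Each row has two virtual queues, initially zero:
\begin{align}
Q_{i,t}&=Q_{i,t-1}+u_i(d_t)^2,\label{Q}\\
H_{i,t}&=H_{i,t-1}+y_tu_i(d_t).\label{H}
\end{align}
Here $H_{i,t}$ is the fraction of the margin in use, and $Q_{i,t}$ measures the accumulated exposure to dispatch. For a budget $\Gamma>0$, define
\begin{equation}\label{L}
\sigma=\frac1{\sqrt{2\Gamma\ln m}},\qquad L_t=\sum_i m^{\,2H_{i,t}-Q_{i,t}/\Gamma}.
\end{equation}
The \emph{queue policy} finds which of $y_t=\pm\sigma$ gives the smaller $L_t$. It offers the powers obtained as $y_t$ ranges between $0$ and that value, and the dispatch determines $y_t$. If $p_t(d_t)=0$, it takes $y_t=0$.

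When prices are known, $z$ and the $d_t$ can be chosen by the second-order cone program
\begin{subequations}
\begin{align}
\textbf{P2:}\ \max_{z,d_t}\ &\sum_t\pi_tp_t(d_t),\\
\text{s.t. }&a_i^\top z+\Big(2\ln m\sum_t(a_i^\top d_t)^2\Big)^{1/2}\le b_i,\ \forall i,\label{soc}\\
&d_t\text{ vanishes on the blocks before }t,\ \forall t.
\end{align}
\end{subequations}
Constraints of the form \eqref{soc} are known to give probabilistic guarantees under random disturbances \cite{btn}. Here they give a guarantee for every dispatch, as shown in Appendix~\ref{aC}.

\begin{proposition}\label{p3}
Consider a linear system.

(a) If \eqref{nom} holds and $Q_{i,T}\le\Gamma$ for all $i$, the queue policy is safe and offers the widths $\sigma|p_t(d_t)|$.

(b) Every feasible point of \textbf{P2} gives deliverable widths $|p_t(d_t)|$. For every safe policy, some feasible point has $p_t(d_t)=\bar w_t/(8\ln(m+1))$ for all $t$.
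\end{proposition}

\section{Online Algorithm for Flexibility Offers}
In this section, the system is linear, and prices and devices are revealed over time. The benchmark $\F^*$ still knows both in advance.

\subsection{Information Model}
The coordinates of $x$ are partitioned among devices $v$, and $x^v$ and $a_i^v$ denote the corresponding subvectors. Device $v$ arrives in slot $t_v$ and has no coordinates in earlier blocks. On arrival it reveals its coefficients in the constraints and in the aggregate power, together with a nominal schedule $z^v$. The margin $s_i$ is known once a device appearing in row $i$ has arrived. The price $\pi_t$ is revealed at the start of slot $t$.

The nominal schedule is an input and must satisfy \eqref{nom}. The CSO knows $m$, or an upper bound on it, and numbers $\kappa,\theta\ge1$ and $F_0>0$ such that
\begin{gather}
\sum_v\big|(a_i^v)^\top(x^v-z^v)\big|\le\kappa s_i,\quad\forall i,\ \forall x\in\X,\label{kap}\\
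F_0\le\F^*\le\theta F_0.\label{th}
\end{gather}

A system known in advance may be treated as a single device. If it is centrally symmetric about $z$, then $\kappa=1$ suffices. Within one device, a two-sided limit satisfies \eqref{kap} with $\kappa=1/\gamma$ if $z$ stays a fraction $\gamma$ of the range from both ends. A shared row with nonnegative coefficients and variables, such as a transformer limit or an emission cap, satisfies it with $\kappa=2/\gamma$ and $s_i=\gamma b_i$ if $z$ leaves a fraction $\gamma$ unused.

\subsection{Lyapunov Optimization}
Let $\mathcal D_t$ be the space of directions for slot $t$ that involve only devices with $t_v\le t$. Set
\begin{equation}\label{par}
V=4\kappa m/F_0,\qquad\Gamma=5+2\ln(m\kappa\theta).
\end{equation}
We weigh the current revenue against the drift of $\sum_ie^{Q_{i,t}}$. Linearizing the drift in the queue increments gives a convex quadratic program:
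\begin{subequations}
\begin{align}
\textbf{P2}':\ \max_{d\in\mathcal D_t}\ &V\pi_tp_t(d)-\sum_ie^{Q_{i,t-1}}u_i(d)^2,\\
\text{s.t. }&|u_i(d)|\le1,\ \forall i.
\end{align}
\end{subequations}
Problem $\textbf{P2}'$ determines the width of the interval, and $L_t$ determines its position. Algorithm~\ref{alg} combines the two.

\begin{algorithm}[htbp]
\caption{Online flexibility offers}\label{alg}
\begin{algorithmic}[1]
\STATE Set all queues to zero, and $V,\Gamma,\sigma$ by \eqref{par} and \eqref{L}.
\FOR{$t=1,\dots,T$}
\STATE Observe $\pi_t$ and the arriving devices.
\STATE If some $Q_{i,t-1}>\Gamma-1$, set $d_t=0$. Otherwise, let $d_t$ solve $\textbf{P2}'$. Update \eqref{Q}.
\STATE \emph{Stage 1:} Offer the interval of the queue policy.
\STATE \emph{Stage 2:} Recover $y_t$ from the dispatch, execute block $t$ of $z+\sum_{\tau\le t}y_\tau d_\tau$, and update \eqref{H}.
\ENDFOR
\end{algorithmic}
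\end{algorithm}

\subsection{Analysis of Feasibility and Performance}
The second main result consists of the following two propositions, proved in Appendices~\ref{aD} and~\ref{aE}.

\begin{proposition}\label{p4}
If \eqref{nom} holds, Algorithm~\ref{alg} is safe. If \eqref{kap} and \eqref{th} also hold, then under every dispatch sequence
\begin{equation}
\sum_t\pi_tw_t\ge\frac{\F^*}{16\kappa\sqrt{2\Gamma\ln m}} .
\end{equation}
\end{proposition}

\begin{proposition}\label{p5}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $m$ and all $\kappa,\theta\ge1$ with $\kappa,\log_2\theta\le m^{1/4}$. Some linear system with at most $m$ rows, known in advance, satisfies \eqref{nom} and \eqref{kap} and forces every safe online algorithm to have competitive ratio at least
\begin{equation}
c\,\kappa\sqrt{\ln m\,\ln(m\kappa\theta)}
\end{equation}
on price sequences satisfying \eqref{th}. This includes randomized algorithms with unlimited computation.
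\end{proposition}

Thus a loss of order $\kappa\log m$ remains even when $\F^*$ is known exactly. The lower bound uses general linear systems and allows zero prices. Special structure can give better ratios, as the next section shows.

\section{Case Studies}
The studies in this section are analytical.

\subsection{Station with Independent EVs}
In the first stage of \cite{yan}, EVs share no constraints. An EV stays for $n$ slots, draws between $0$ and $r$ in each, and needs a total in $[\underline E,\overline E]\subseteq[0,rn]$. These parameters may differ among EVs. Appendix~\ref{aF} shows that no margin assumption is needed here.

\begin{proposition}\label{p6}
For independent EVs with unknown arrivals and prices in a known range $[1,\vartheta]$, a deterministic online policy meets every charging requirement and earns at least $\F^*/(2+2\ln\vartheta)$ under every dispatch sequence.
\end{proposition}

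\subsection{Performance Comparison}
We compare with two standard methods, using unit prices.

\emph{Benchmark 1 (B1)} fixes all intervals in advance. Take one EV with $n=T\ge2$, $r=1$, and $\underline E=\overline E=T/2$. Since the total energy is fixed, every feasible box is a point and B1 earns zero. By Appendix~\ref{aF}, width $1/2$ is deliverable in every slot but the last.

\emph{Benchmark 2 (B2)} is the best robust affine policy $x=x^0+K\xi$. Here $\xi\in[-1,1]^T$ is the normalized dispatch and $K$ is lower triangular, so the intervals may move with past dispatches. Let $M$ be a $T\times T$ Hadamard matrix, $\X=\{x:\|Mx\|_\infty\le1\}$, and $p_t(x)=x_t$. Safety requires $\sum_t|(MK)_{it}|\le1$ for each $i$. Since $K_{tt}=\frac1T\sum_iM_{it}(MK)_{it}$, B2 earns $2\sum_t|K_{tt}|\le2$. In \textbf{P2}, take $z=0$ and let $d_t$ be the $t$th unit vector divided by $\sqrt{2T\ln(2T)}$. This earns $\sqrt{T/(2\ln(2T))}$.

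Table~\ref{tab} summarizes the results.

\begin{table}[htbp]
\centering
\caption{Worst-case loss against $\F^*$ on known linear systems.}\label{tab}
\begin{tabular}{ll}
\hline\hline
Method & Loss factor\\
\hline
B1: fixed box & Unbounded\\
B2: robust affine policy & $\Omega(\sqrt{T/\log T})$, with $m=2T$\\
\textbf{P2} with the queue policy & At most $8\ln(m+1)$\\
Announced widths (Proposition~\ref{p2}) & $\Theta(\log T)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
This paper studied price-weighted flexibility intervals under hard constraints and arbitrary dispatch. The main findings are:

1) In convex systems, worst-case dispatch costs at most a factor two relative to random endpoint dispatch.

2) In known convex systems, announcing all widths costs a worst-case factor $\Theta(\log T)$. For linear systems, this is attainable in randomized polynomial time.

3) Under \eqref{nom}, \eqref{kap}, and \eqref{th}, the optimal online ratio over linear systems is $\Theta(\kappa\sqrt{\log m\,\log(m\kappa\theta)})$ when $\kappa,\log_2\theta\le m^{1/4}$.

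These results need the interval position to be adjustable in every slot. They do not cover coefficients that change after a device arrives, such as uncertain future carbon intensities. The constants have not been optimized.

\appendices
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{p1}}\label{aA}
Fix $\xi_{<t}$. The function $g=G_t(\xi_{<t},\cdot)$ is convex, and $G_{t-1}=(g(1)+g(-1))/2$. Hence $g(0)\le G_{t-1}$ and $g(\varsigma_t)\le G_{t-1}+\varepsilon$. By convexity, $g\le G_{t-1}+\varepsilon$ between $0$ and $\varsigma_t$. Summing over $t$ proves the first claim.

For any safe policy, apply this with $P=X$ and the multilinear function $G=-\sum_t\pi_tW_t^X$. The resulting policy is safe and earns $-G(\xi)/2\ge\frac12\sum_t\pi_t\bar w_t$. Thus $\F^*\ge\bar\F/2$. Finally, $\F^*\le\bar\F$ because an infimum is at most an average. \hfill$\blacksquare$

\section{Proof of Proposition \ref{p2}}\label{aB}
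We take $C=48e^5$ and put $\ell=\ln(8T)>2$ and $\rho=1/(e\ell)$.

\emph{Step 1: Two estimates.} Identify a function on $\{-1,1\}^T$ with its multilinear extension. For $0\le r\le1$, write $f_r(\xi)=f(r\xi)$, and let $\|f\|_q=(\E|f(\eta)|^q)^{1/q}$. We use the inequalities of Bonami \cite[Ch.~9--10]{od} and Borell \cite{mossel}:
\begin{itemize}
\item If $1<p\le q$ and $r^2\le\frac{p-1}{q-1}$, then $\|f_r\|_q\le\|f\|_p$.
\item If $f>0$, $q\le p<1$, and $r^2\le\frac{1-p}{1-q}$, then $\|f_r\|_q\ge\|f\|_p$.
\end{itemize}

Suppose $0<f\le e^\ell$ and $\E f=1$. For $p=1-1/\ell$, we have $f^p\ge f/e$, so $\|f\|_p\ge e^{-2}$. Borell's inequality with $q=-\ell$ gives $\E f_\rho^{-\ell}\le e^{2\ell}$. By Markov's inequality,
\begin{equation}\label{low}
\Pr(f_\rho\le e^{-3})\le e^{-\ell}=1/(8T).
\end{equation}

Next, suppose $0\le f\le M$ and $\E f=1$. Let $f^{=j}$ be the degree-$j$ part of $f$, and let $r=(\ell-1)^{-1/2}$. Two applications of Bonami's inequality give
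\[
r^{2j}\|f^{=j}\|_\ell\le r^j\|f^{=j}\|_2\le\|f_r\|_2\le\|f\|_{\ell/(\ell-1)}\le M^{1/\ell}.
\]
Thus $\rho^j\|f^{=j}\|_\ell\le e^{-j}M^{1/\ell}$. Summing over $j\ge k$, the part of $f_\rho$ of degree at least $k$ satisfies
\begin{equation}\label{tail}
\E|f_\rho^{\ge k}|^\ell\le Me^{(1-k)\ell}.
\end{equation}

\emph{Step 2: Regularizing the policy.} For a linear system, let $R_i=\max_{x\in\X}(b_i-a_i^\top x)$. Let $z^\circ$ be the average of $m$ maximizers, one per row. Then
\begin{equation}\label{cen}
s_i^\circ:=b_i-a_i^\top z^\circ\ge R_i/m.
\end{equation}
For a general convex system, let $z^\circ$ be any point of $\X$.

Fix a safe policy with rule $X$. Obtain $X^{(t)}$ from $X$ by freezing $\xi_{<t}$ at a maximizer of $W_t^X$ and freezing $\xi_{>t}$ at $1$. This rule has width $\max W_t^X$ in slot $t$ and zero in all other slots. The rule
\[
Y=\frac13\Big(X+\frac1T\sum_tX^{(t)}+z^\circ\Big)
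\]
maps the cube into $\X$, and $\mu_t:=\E W_t^Y\ge\bar w_t/3$. If $\bar w_t=0$, all rules constructed from $Y$ have zero width in slot $t$. We give such slots the target $\omega_t=0$ and omit them. For the other slots, $f^t=W_t^Y/\mu_t$ has mean one and $0<f^t\le T+1$.

\emph{Step 3: Part (a).} The rule $P=Y_\rho$ maps the cube into $\X$ and has width $\rho\mu_tf^t_\rho$. Put $\omega_t=e^{-3}\rho\mu_t$ and
\[
G=\sum_t(1-W_t^P/\omega_t)^+.
\]
This function is convex in each coordinate, and $\E G\le1/8$ by \eqref{low}. By Proposition~\ref{p1}, the half-range policy always has $W_t^P\ge7\omega_t/8$. It can therefore offer $7\omega_t/16\ge\bar w_t/(C\ell)$. Trimming its intervals proves (a).

\emph{Step 4: The linear program.} Let $k=7+\lceil3\ln m/\ell\rceil$. The number $D$ of multilinear monomials of degree at most $k$ satisfies
\[
D\le(T+1)^k\le(8T)^8m^3.
\]
Let $\mathcal H$ consist of the multilinear polynomials of degree at most $k$ whose coefficient vectors have $\ell_1$ norm at most $\Lambda=(m+55)D$. This class is closed under fixing variables at values in $[-1,1]$. Put $\varepsilon_0=1/(48T(m+T))$.

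Draw independent copies of $\eta$, and let $\hat\E$ be their empirical mean. The class $\mathcal H$ has an $\varepsilon_0/3$-net in the coefficient norm of size at most $(9\Lambda/\varepsilon_0)^D$. By Hoeffding's inequality and a union bound,
$O(\Lambda^2\varepsilon_0^{-2}(D\ln(\Lambda/\varepsilon_0)+\ln(1/\delta)))$
samples ensure, with probability at least $1-\delta$, that
\begin{equation}\label{unif}
|\hat\E h^+-\E h^+|\le\varepsilon_0,\quad\forall h\in\mathcal H.
\end{equation}
Assume this event from now on.

The variables of the program are $\omega\ge0$ and the coefficients of a rule $P$ of degree at most $k$. Write $[h]$ for the largest absolute coefficient of $h$. The constraints are
\begin{subequations}\label{lp}
\begin{gather}
[a_i^\top P-b_i]\le ms_i^\circ,\quad[\omega_t-W_t^P]\le55\omega_t,\quad\forall i,t,\label{lpa}\\
\sum_{i:s_i^\circ>0}\hat\E(a_i^\top P-b_i)^+/s_i^\circ\le1/12,\label{lpb}\\
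\hat\E(\omega_t-W_t^P)^+\le\omega_t/(3T),\quad\forall t.\label{lpc}
\end{gather}
\end{subequations}
With auxiliary variables for the positive parts, this is a linear system of polynomial size. Let $\mathcal W$ be the set of $w$ with $0\le w\le\omega/8$ for some feasible $(P,\omega)$.

\emph{Step 5: Every point of $\mathcal W$ is delivered.} For a feasible $(P,\omega)$, define
\[
G=\sum_{i:s_i^\circ>0}\frac{(a_i^\top P-b_i)^+}{s_i^\circ}+\sum_{t:\omega_t>0}\Big(1-\frac{W_t^P}{\omega_t}\Big)^+.
\]
By \eqref{lpa}, this is a sum of at most $m+T$ terms $h^+$ with $h\in\mathcal H$. By \eqref{unif}, the sample estimates every value $G_t(\xi_{\le t})$ within $1/(48T)$. Use these estimates to choose the signs. Proposition~\ref{p1} gives, under every dispatch sequence,
\[
G(\xi)\le\tfrac1{12}+\tfrac13+\tfrac1{48}+\tfrac1{24}<\tfrac12.
\]
Hence $W_t^P\ge\omega_t/2$ and $a_i^\top P\le b_i+s_i^\circ/2$. When $\omega_t=0$ or $s_i^\circ=0$, these follow directly from \eqref{lpa}. The half-range policy with this $G$ and the rule $(P+z^\circ)/2$ is therefore safe. It can offer $W_t^P/4\ge\omega_t/8$.

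\emph{Step 6: The set $\mathcal W$ is large.} Let $Y_\rho^{\le k}$ be the truncation of $Y_\rho$ to degree $k$, and take
\[
P=\tfrac12(\E Y+Y_\rho^{\le k}),\qquad\omega_t=\tfrac12e^{-4}\rho\mu_t.
\]
Then $P$ is a rule and $\omega_t/8\ge\bar w_t/(C\ell)$. It remains to verify \eqref{lp}.

Every coefficient of a nonnegative function is at most its mean in absolute value. Together with \eqref{cen} and $e^4<55$, this gives \eqref{lpa}.

For a row with $s_i^\circ>0$, write $b_i-a_i^\top Y=\nu g$ with $\E g=1$. Then $s_i^\circ/3\le\nu\le ms_i^\circ$ and $0\le g\le3m$. With $\tau=g_\rho^{\ge k+1}$,
\[
b_i-a_i^\top P=\tfrac\nu2(1+g_\rho-\tau)\ge\tfrac\nu2(1-|\tau|).
\]
Since $(|\tau|-1)^+\le|\tau|^\ell$, estimate \eqref{tail} yields
\[
\sum_{i:s_i^\circ>0}\E(a_i^\top P-b_i)^+/s_i^\circ\le\tfrac32m^3e^{-k\ell}\le\tfrac1{32}.
\]
Adding the sampling error $m\varepsilon_0\le1/48$ gives \eqref{lpb}.

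For a slot with $\omega_t>0$, put $\tau=e^4(f^t_\rho)^{\ge k}$. Then $W_t^P/\omega_t=e^4f_\rho^t-\tau$, and so
\[
(1-W_t^P/\omega_t)^+\le2\cdot\mathbf 1\{f^t_\rho\le e^{-3}\}+|\tau|^\ell.
\]
By \eqref{low} and \eqref{tail}, the mean is at most
\[
\frac1{4T}+(T+1)e^{(5-k)\ell}\le\frac9{32T}.
\]
Adding $\varepsilon_0$ gives \eqref{lpc}. This proves (b).

\emph{Step 7: Part (c).} Index the slots, level by level, by the internal nodes of a complete binary tree of depth $h$. The root holds one unit. In slot $v$, the amount $q_v$ at node $v$ is split into $q_{v0},q_{v1}\ge0$ for its children, and the aggregate power is $q_{v1}$. Offering $[0,q_v]$ is safe and earns one per level, so $\F^*\ge h$.

Let $w$ be deliverable. Let $S_v$ be the sum of $w$ over the internal nodes of the subtree at $v$, with $S_v=0$ at leaves. We claim that $q_v\ge S_v$ under every dispatch sequence. This holds at the leaves. Suppose it holds for the children of $v$, and fix any history up to slot $v$. Either endpoint may be dispatched, so $\check p_v\ge S_{v1}$ and $q_v-\hat p_v\ge S_{v0}$. Adding these gives $q_v\ge S_v$. At the root, $\sum_tw_t\le1$. \hfill$\blacksquare$

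\section{Proof of Proposition \ref{p3}}\label{aC}
(a) Write $u=u_i(d_t)$. Averaging over $y_t=\pm\sigma$ multiplies the $i$th term of $L_{t-1}$ by
\[
\cosh(2\sigma u\ln m)\,m^{-u^2/\Gamma}\le e^{2\sigma^2u^2\ln^2m-u^2\ln m/\Gamma}=1.
\]
Since $L_t$ is convex in $y_t$, the argument of Appendix~\ref{aA} gives $L_t\le L_{t-1}$ throughout the offered range. Hence $L_T\le m$, which implies $2H_{i,T}\le1+Q_{i,T}/\Gamma\le2$. Therefore
\[
a_i^\top x=a_i^\top z+s_iH_{i,T}\le b_i.
\]
Later directions do not alter executed blocks, so the policy is causal. Its width is $\sigma|p_t(d_t)|$.

(b) For the first claim, apply (a) with $s_i=b_i-a_i^\top z$ and $\Gamma=1/(2\ln m)$, so that $\sigma=1$.

For the second, we recall the standard level-one inequality. If $0\le g\le M$, $\E g=1$, and $\beta=\E[g\eta]$, then Jensen's inequality gives
\[
\|\beta\|_2^2=\E[g\,\beta^\top\eta]\le\ln\E[ge^{\beta^\top\eta}]\le\ln M+\|\beta\|_2^2/2.
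\]
Thus $\|\beta\|_2^2\le2\ln M$.

Given a safe policy, set $z=(\E X+z^\circ)/2$, $s_i=b_i-a_i^\top z$, and
\[
d_t=\E[\eta_tX]/(4\ln(m+1)).
\]
The blocks of $X$ before $t$ do not depend on $\eta_t$, so $d_t$ vanishes on them. Rows with $R_i=0$ are constant on $\X$ and satisfy \eqref{soc}. For the other rows, $g=(b_i-a_i^\top X+s_i^\circ)/(2s_i)$ has mean one and lies in $[0,m+1]$ by \eqref{cen}. Hence
\[
\sum_t\big(a_i^\top\E[\eta_tX]\big)^2\le8s_i^2\ln(m+1),
\]
which implies \eqref{soc}. Equation \eqref{mean} gives the value of $p_t(d_t)$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{p4}}\label{aD}
Each $Q_{i,t}$ increases by at most one per slot, so the test in line 4 keeps it at most $\Gamma$. Safety follows from Proposition~\ref{p3}(a).

\emph{Step 1: An offline comparison.} Define
\begin{equation}\label{S}
S=\max_{d_t\in\mathcal D_t}\Big\{\sum_t\pi_tp_t(d_t):\ \sum_tu_i(d_t)^2\le1,\ \forall i\Big\}.
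\end{equation}
The maximum exists because $\X$ is bounded. We claim that
\begin{equation}\label{sand}
\F^*/(4\kappa)\le S\le\sqrt{2\ln m}\,\F^*.
\end{equation}
The upper bound follows from Proposition~\ref{p3}(a) with $\Gamma=1$.

For the lower bound, fix a safe policy. Let $d_t^*$ equal $\E[\eta_tX^v]$ on devices with $t_v\le t$, and zero on the others. If $s_i=0$, then \eqref{kap} makes each $(a_i^v)^\top X^v$ constant. Hence $d_t^*\in\mathcal D_t$. Only arrived devices contribute to $p_t$, so $p_t(d_t^*)=\bar w_t/2$. For any unit vector $\alpha\in\mathbb R^T$,
\begin{align*}
\sum_t\alpha_ta_i^\top d_t^*
&=\E\sum_v(a_i^v)^\top(X^v-z^v)\sum_{t\ge t_v}\alpha_t\eta_t\\
&\le\kappa s_i\,\E\max_\tau\Big|\sum_{t\ge\tau}\alpha_t\eta_t\Big|\le2\kappa s_i.
\end{align*}
The last step is Doob's $L^2$ maximal inequality in reversed time. Thus $(d_t^*/(2\kappa))_t$ is feasible in \eqref{S}, and $S\ge\bar\F/(4\kappa)\ge\F^*/(4\kappa)$.

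\emph{Step 2: The test is never triggered.} For the algorithm's directions, put
\begin{gather*}
A_t=\sum_{\tau\le t}\pi_\tau p_\tau(d_\tau),\qquad\Psi_t=\sum_ie^{Q_{i,t}},\\
B_t=\sum_{\tau\le t}\sum_ie^{Q_{i,\tau-1}}u_i(d_\tau)^2.
\end{gather*}
Since $d=0$ is feasible in $\textbf{P2}'$, we have $B_t\le VA_t$. Since $e^y-1\le2y$ on $[0,1]$, we have $\Psi_t\le m+2B_t$. The directions divided by $\sqrt\Gamma$ are feasible in \eqref{S}, so $A_t\le\sqrt\Gamma S$. With $Z=m\kappa\theta$, inequalities \eqref{sand} and \eqref{th} give
\[
\Psi_t\le m+8Z\sqrt{2\Gamma\ln m}\le9Z\Gamma\le e^4Z^2=e^{\Gamma-1}.
\]
Hence $Q_{i,t}\le\Gamma-1$ for all $i$ and $t$.

\emph{Step 3: Revenue.} Let $(d_t^\circ)_t$ attain $S$. Then $d_t^\circ/2$ is feasible in $\textbf{P2}'$. Compare objective values, sum over $t$, and use $Q_{i,t-1}\le Q_{i,T}$:
\[
VA_T-B_T\ge\frac{VS}2-\frac{\Psi_T}4\ge\frac{VS}2-\frac m4-\frac{B_T}2.
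\]
By \eqref{par}, \eqref{sand}, and \eqref{th}, $VS\ge m$. Therefore $A_T\ge S/4\ge\F^*/(16\kappa)$. The algorithm earns at least $\sigma A_T$, as required. \hfill$\blacksquare$

\section{Proof of Proposition \ref{p5}}\label{aE}
Let $n=\lfloor(\kappa+1)/2\rfloor\ge\kappa/3$. In the first slot, whose power and price are zero, the CSO chooses capacities $q_1,\dots,q_n$ with sum one for $n$ groups. Each resource in group $g$ has a vector $y\in\mathbb R^k$ subject to rows
\[
\pm h^\top y\le q_g,\qquad h\in\mathcal A,
\]
for a finite set $\mathcal A$ specified below. Operation has $k$ rounds. In round $j$, each resource has its own slot, whose aggregate power is its coordinate $y_j$.

Treat the system as one device, with nominal schedule $q_g=1/n$ and $y=0$. The capacity equality has margin zero, and the other rows have margin $1/n$. Since $\pm h^\top y-q_g\in[-2,0]$ on $\X$, condition \eqref{kap} holds with $2n-1\le\kappa$.

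Only one uniformly random group $g^*$ receives nonzero prices. The capacities are chosen first, so any online algorithm has $\E q_{g^*}=1/n$. We always dispatch an endpoint of largest absolute value, so a slot with power $y_j$ has width at most $2|y_j|$. Expectations in this appendix include the prices and the algorithm's randomness. The competitive ratio is at least $\E\F^*$ divided by the expected revenue.

\textbf{Case 1}: $\theta\le m$. We use the halving idea of \cite{anr}. Let $k=\lfloor\frac14\log_2m\rfloor$ and $\mathcal A=\{-1,1\}^k$, so the rows state that $\|y\|_1\le q_g$. Give each group $2^k$ resources. There are $O(m^{3/4})$ rows.

Let $J_1$ contain all resources of $g^*$, and let $J_{j+1}$ be a uniformly random half of $J_j$. In round $j$, the price is $1/|J_j|$ for resources in $J_j$ and zero for the others.

Offline, set $q_{g^*}=1$ and offer $[-1,1]$ from each resource in its last priced round. This earns $k+1$. Under the stated dispatch, no resource can earn more than twice its highest price. Hence $\F^*=k+1$ for every outcome, and \eqref{th} holds with $F_0=k+1$.

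Let $I$ be uniform in $J_k$. Given the history through round $j$, it is uniform in $J_j$. The expected online revenue is therefore at most
\[
2\,\E\sum_j\frac1{|J_j|}\sum_{i\in J_j}|y^i_j|=2\,\E\|y^I\|_1\le\frac2n.
\]
The ratio is at least $n(k+1)/2=\Omega(\kappa\ln m)$, which suffices in this case.

\textbf{Case 2}: $\theta>m$. Put $r=\lfloor\frac14\log_{11}m\rfloor$, $\nu=\lfloor(\log_2\theta)/r\rfloor$, and $k=r\nu$. Then $\frac12\log_2\theta\le k\le\log_2\theta$. We first find $N=\lceil11^rk\ln(12k)\rceil$ sign vectors such that
\begin{equation}\label{sgn}
\max_hh^\top y\ge\|y\|_1/(4\sqrt\nu),\quad\forall y\in\mathbb R^k.
\end{equation}
Such estimates are known for random polytopes \cite{lprt}; a direct argument follows.

Split $y$ into $r$ blocks of length $\nu$, and let $h$ be uniform. For a block $y'$ and the corresponding signs $h'$, we have $\E(h'^\top y')^4\le3\|y'\|_2^4$. The Paley--Zygmund inequality and symmetry give $h'^\top y'\ge\|y'\|_2/2$ with probability at least $3/32$. By independence, $h^\top y\ge\|y\|_1/(2\sqrt\nu)$ with probability at least $(3/32)^r$.

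The $\ell_1$ unit sphere has a $1/(4\sqrt\nu)$-net with at most $(12\sqrt\nu)^k$ points. Since $(12\sqrt\nu)^ke^{-N(3/32)^r}<1$, some $N$ sign vectors attain $1/(2\sqrt\nu)$ at every net point. Approximation by the net gives \eqref{sgn}.

Let $\mathcal A$ consist of these vectors and the $k$ unit vectors. Give each group one resource. There are $O(m^{3/4}\ln m)$ rows, and feasibility implies $\|y\|_1\le4\sqrt\nu\,q_g$.

Draw $J\in\{1,\dots,k\}$ with $\Pr(J\ge j)=2^{1-j}$. Group $g^*$ has price $2^j$ in rounds $j\le J$ and zero afterward. Offline, $[-1,1]$ can be offered in round $J$, and no width can exceed two. Hence $2^{J+1}\le\F^*\le2^{J+2}$. Thus \eqref{th} holds with $F_0=4$, and $\E\F^*\ge2k$.

Let $y$ be the algorithm's trajectory in group $g^*$ when $J=k$. On the event $J\ge j$, its run through round $j$ is the same. Its expected revenue is at most
\[
\sum_j2^{1-j}\cdot2^j\cdot2\,\E|y_j|\le16\sqrt\nu/n.
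\]
The ratio is at least $n\sqrt{kr}/8=\Omega(\kappa\sqrt{\ln m\ln\theta})$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{p6}}\label{aF}
Consider one EV and number its slots $1,\dots,n$. Put $\Delta=\overline E-\underline E$ and $B=\min\{\overline E,rn-\underline E\}$. Let $\gamma_t=r/2$ for $t<n$ and $\gamma_n=\min\{r,\Delta\}/2$, and define
\[
\mathcal B=\Big\{w:\ 0\le w_t\le\gamma_t,\ \sum_tw_t\le B\Big\}.
\]

\emph{Step 1: Upper bound.} Under any safe policy for the station, let $x_t^\pm$ be this EV's powers at the two endpoints, and let $\zeta_t=|x_t^+-x_t^-|$. Then
\[
\zeta_t\le\min\{r,\ x_t^++x_t^-,\ 2r-x_t^+-x_t^-\},\qquad\zeta_n\le\Delta.
\]
Taking expectations under random dispatch gives $\E\zeta/2\in\mathcal B$. The aggregate width is at most the sum of $\zeta_t$ over the EVs. Hence $\F^*$ is at most twice the sum over EVs of $\max_{w\in\mathcal B}\pi^\top w$.

\emph{Step 2: Any $w\in\mathcal B$ can be delivered, even if revealed online.} Suppose $j$ slots remain, energy $E$ has been delivered, and $B'$ of the width budget is unspent. Let $U=\overline E-E$ and $U'=E+rj-\underline E$. We maintain $U,U'\ge\mu$, where
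\[
\mu=\min\{B',(\Delta+rj)/2-r/4\}
\]
for $j\ge1$, and $\mu=0$ for $j=0$. This holds initially.

Let $\mu'$ be the value of $\mu$ after offering width $w_t$. The interval $[l,l+w_t]$ respects the rate limit and preserves the invariant if
\[
l\in[0,r-w_t]\cap[\mu'+r-U',\ U-w_t-\mu'].
\]
The bounds $w_t\le\gamma_t$ and $w_t\le B'$ imply
\[
w_t+\mu'\le\mu,\qquad w_t+2\mu'\le\Delta+r(j-1)=U+U'-r.
\]
These make the intersection nonempty. At departure, $U,U'\ge0$ is exactly the charging requirement.

\emph{Step 3: Choosing the widths.} We average threshold rules, as in one-way trading \cite{owt}. For $\tau\in[1,\vartheta]$, let $w^\tau\in\mathcal B$ take the largest available width whenever $\pi_t\ge\tau$, and zero otherwise. Its total width is
\[
\phi(\tau)=\min\Big\{B,\sum_{t:\pi_t\ge\tau}\gamma_t\Big\},
\]
and it earns at least $\tau\phi(\tau)$. Average these rules with mass $1/(1+\ln\vartheta)$ at $\tau=1$ and density $1/(\tau(1+\ln\vartheta))$ on $(1,\vartheta]$. The average lies in $\mathcal B$, is computable online, and earns at least
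\[
\frac{\phi(1)+\int_1^\vartheta\phi(\tau)\,d\tau}{1+\ln\vartheta}\ge\frac{\max_{w\in\mathcal B}\pi^\top w}{1+\ln\vartheta}.
\]
The CSO offers the sum of the individual intervals and places every EV at the same relative position within its own. Summing over the EVs and applying Step 1 completes the proof. \hfill$\blacksquare$

\end{document}
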